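# The exact error floor of stochastic relaxed forward-backward algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step size $\lambda$ and a fixed mini-batch, the averaged stochastic relaxed forward-backward (aSRFB) algorithm solves a monotone game only up to an error floor. Franci and Grammatico bound this floor by $(2B^2+\sigma^2)\lambda$ for every relaxation parameter $\delta$, where $B^2$ and $\sigma^2$ bound the second moment and the variance of the sampled pseudogradient.

We show that the worst-case floor under their assumptions is exactly $(1+\delta)B^2\lambda/2$. For $\ell$-Lipschitz games, it is
$$\frac{\lambda}{2}\Big[\frac{\sigma^2}{1+\delta}+(1-3\delta)_+(B^2-\sigma^2)+o(1)\Big]\qquad\text{as }\lambda\ell\to0,$$
and bilinear zero-sum games are extremal. The noise term is $1/(1-\delta^2)$ times what an analysis without projection predicts. Both formulas extend to relaxations with several time scales, where the noise term is determined by a Szegő geometric mean. No deterministic schedule of relaxation and averaging weights brings the floor below $\lambda\sigma^2/4$, and this constant is optimal.

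**Index Terms.** Stochastic Nash equilibrium problems, variational inequalities, golden ratio algorithm, lower bounds.

## I. Introduction

### A. Adversarial training with a fixed mini-batch

Training a generative adversarial network amounts to seeking an equilibrium of a game between a generator and a discriminator, whose costs are known only through samples. Gradient evaluations dominate the running time, so methods with one evaluation and one projection per iteration are attractive.

Franci and Grammatico [1] propose such a method, the stochastic relaxed forward-backward (SRFB) algorithm. It takes each projected step from an exponential average of the past iterates, with memory parameter $\delta$. For a fixed mini-batch, they show that the time average of the iterates has asymptotic expected gap at most $(2B^2+\sigma^2)\lambda$ [1, Th. 2]. They ask whether an exact solution can also be reached with a small mini-batch.

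### B. The role of the relaxation

This bound does not depend on $\delta$, so it cannot tell whether the relaxation helps. There is reason to expect that it does. Away from the boundary of the feasible set, the algorithm advances with effective step $(1-\delta)\lambda$. One might therefore hope to remove the floor by letting $\delta$ tend to one, or by using a better averaging rule.

The projection prevents this. It acts on a noisy step of full length $\lambda$, before any averaging, and it turns the noise into a systematic drift. We compute the largest error that this mechanism can cause.

### C. Contribution

- Under the assumptions of [1, Th. 2], the optimal replacement for $2B^2+\sigma^2$ is $(1+\delta)B^2/2$ (Theorem 1). On this class, relaxation makes the floor worse.
- For Lipschitz games and small steps, we find the exact leading term of the floor (Theorem 2). It decreases with $\delta$, and it ceases to depend on $B$ at $\delta=1/3$. Both theorems cover all finite mixtures of exponential averages.
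- Every stationary relaxation with mean lag $m$ has a floor of at least $\lambda\sigma^2/(4-2/m)$, already on linear programs. On these problems, the exponential rule of [1] attains the bound (Theorem 3).
- Time-varying relaxations cannot go below $\lambda\sigma^2/4$ (Theorem 4). Hence tuning the relaxation and averaging schedules cannot give exact convergence at a constant step size.

### D. Related work

The deterministic SRFB iteration is Malitsky's golden ratio algorithm [2]. Its parameter range was extended to $\delta=1/2$ in [3]. Soe, Tam and Vetrivel [4] prove convergence with small steps for all $\delta>1/3$, and give a rotation on which the iterates diverge for $\delta\le1/3$. The threshold $1/3$ is thus theirs. Here we determine what falling below it costs the averaged iterate. Stochastic convergence results appear in [1], [5]. We know of no earlier sharp floor for any $\delta>0$.

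For $\delta=0$, the upper bound $\lambda B^2/2$ follows from the classical analysis of stochastic approximation [6]; see [7] for its use in adversarial training. On a half-line with a linear cost, that iteration is a queue, and the bound $\lambda\sigma^2/2$ is Kingman's inequality [8]. Exact last-iterate bounds for proximal stochastic gradient descent are obtained in [9]. Noise amplification by momentum methods on unconstrained strongly convex problems is studied in [10]. These works do not treat the interaction of relaxation and projection.

Several of our tools are classical. The geometric mean comes from Szegő–Kolmogorov prediction theory [11]. The interlacing in Lemma 2 is familiar from the Wiener–Hopf factorization of mixtures of exponentials [12]. Using a fresh coordinate at each step is standard in lower bounds [13], periodic orbits serve as counterexamples in [14], and the two-point law in Theorem 4 is Scarf's extremal distribution [15]. The main new construction is Lemma 3, which builds a polytope on which the projected algorithm reproduces a prescribed linear response to the noise.

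### E. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\operatorname{proj}_C$ for the projection onto $C$, and $t_+=\max\{t,0\}$. A summable sequence $(f_j)$ is identified with the series $f(z)=\sum_jf_jz^j$. On the unit circle, $z=e^{\mathrm i\theta}$.

## II. Stochastic Nash equilibrium problems

Each player $i\in\{\mathrm g,\mathrm d\}$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize $\mathbb E[J_i(x,\xi)]$, where $x=(x_{\rm g},x_{\rm d})\in\Omega=\Omega_{\rm g}\times\Omega_{\rm d}$. The random variable $\xi$ stands for all the data used in one iteration. The sampled and exact pseudogradients are
$$F^{\rm SA}(x,\xi)=\big(\nabla_{x_{\rm g}}J_{\rm g}(x,\xi),\nabla_{x_{\rm d}}J_{\rm d}(x,\xi)\big),\qquad \mathbb F(x)=\mathbb E[F^{\rm SA}(x,\xi)].$$
We work in the setting of [1, Th. 2], with fixed constants $0\le\sigma\le B$ and $B>0$.

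**Assumption 1.** The sets $\Omega_i$ are nonempty, compact and convex. Each sampled or expected cost is convex and continuously differentiable in the player's own variable.

**Assumption 2.** $\mathbb F$ is continuous and monotone on $\Omega$.

**Assumption 3.** The samples $\xi^k$ are i.i.d. For all $x\in\Omega$,
$$\mathbb E\|F^{\rm SA}(x,\xi)\|^2\le B^2,\qquad \mathbb E\|F^{\rm SA}(x,\xi)-\mathbb F(x)\|^2\le\sigma^2.$$

Accuracy is measured by the gap function
$$\operatorname{err}(x)=\max_{u\in\Omega}\langle\mathbb F(u),x-u\rangle\ge0,$$
which vanishes exactly at the Nash equilibria.

*Remark 1.* In [1], the second-moment bound is called $B$ in the assumption and enters the theorem as $B^2$. We use the latter normalization, and we read the equality displayed in that theorem as an upper bound. Our proofs do not rely on it.

Several examples involve only the generator. In these, $\Omega_{\rm d}$ is a point and $J_{\rm d}=-J_{\rm g}$.

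## III. Stochastic relaxed forward-backward algorithms

**Algorithm 1 (aSRFB [1]).** Given $\delta\in[0,1)$, $\lambda>0$ and $x^0,\bar x^{-1}\in\Omega$, compute for $k\ge0$
$$\bar x^k=(1-\delta)x^k+\delta\bar x^{k-1},\tag{1}$$
$$x^{k+1}=\operatorname{proj}_\Omega\big(\bar x^k-\lambda F^{\rm SA}(x^k,\xi^k)\big).\tag{2}$$
Return $X^K=\frac1K\sum_{k=1}^Kx^k$.

To test whether another relaxation would do better, we allow general weights. A *kernel* is a sequence $a_j\ge0$, $j\ge1$, with $\sum_ja_j=1$ and finite *mean lag* $m=\sum_jja_j$. We put $A(z)=\sum_ja_jz^j$.

**Algorithm 2 (aSRFB with a kernel).** Given points $x^k\in\Omega$ for $k\le0$, run Algorithm 1 with (1) replaced by
$$\bar x^k=\sum_{j\ge1}a_jx^{k+1-j}.$$

A kernel is a *mixture* if
$$a_j=\sum_{i=1}^qp_i(1-\delta_i)\delta_i^{j-1},\qquad 0\le\delta_1<\dots<\delta_q<1,$$
with $p_i>0$, $\sum_ip_i=1$ and $0^0=1$. It can be implemented with $q$ recursions of the form (1). Algorithm 1 is the case $q=1$.

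**Definition 1.** For a given kernel and step size, the *error floor* is
$$\mathcal E(\ell)=\sup\ \limsup_{K\to\infty}\mathbb E[\operatorname{err}(X^K)].$$
The supremum is over all dimensions, all initializations, and all games satisfying Assumptions 1–3 with $\ell$-Lipschitz $\mathbb F$. For $\ell=\infty$, no Lipschitz condition is imposed.

## IV. Error floor analysis

### A. Basic quantities

To a mixture we associate the function
$$\psi(\theta)=\frac{1-\operatorname{Re}A(z)}{|1-z|^2}=\sum_{i=1}^q\frac{p_i(1+\delta_i)}{2|1-\delta_iz|^2}.\tag{3}$$
Besides $m$, three numbers determine our results: the minimum $\psi(\pi)$, the maximum $\psi(0)$, and the geometric mean
$$\Gamma=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log\psi(\theta)\,d\theta\Big).$$
For Algorithm 1,
$$m=\frac1{1-\delta},\quad\psi(\pi)=\frac1{2(1+\delta)},\quad\psi(0)=\frac{1+\delta}{2(1-\delta)^2},\quad\Gamma=\frac{1+\delta}2.\tag{4}$$

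### B. Monotone games

**Theorem 1.** For every mixture, $\mathcal E(\infty)=\lambda B^2/(4\psi(\pi))$. In particular, for Algorithm 1,
$$\mathcal E(\infty)=\frac{1+\delta}{2}\,B^2\lambda.$$

*Proof.* See Appendix B. ∎

### C. Lipschitz games

The example for Theorem 1 oscillates across a steep part of $\mathbb F$. When $\lambda\ell$ is small, this cannot happen, and the floor comes from noise and slow rotation. Define
$$\Lambda=\frac{\sigma^2}{4\Gamma}+\frac{(m-\psi(0))_+}{m^2}(B^2-\sigma^2).$$

**Theorem 2.** For every mixture, there are constants $C,\gamma_0>0$, depending only on the kernel, such that the following hold.

1. $\mathcal E(0)=\lambda\sigma^2/(4\Gamma)$.
2. For every $\ell\in(0,\infty)$,
$$\lambda\Lambda\le\mathcal E(\ell)\le\lambda\big(\Lambda+C(\lambda\ell)^{1/3}B^2\big).\tag{5}$$
The lower bound is approached by zero-sum games with bilinear and linear cost terms and bounded additive noise.
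3. If $\psi(0)>m$ and $\lambda\ell\le\gamma_0$, then $B^2$ can be replaced by $\sigma^2$ in the remainder of (5).

For Algorithm 1,
$$\Lambda=\frac{\sigma^2}{2(1+\delta)}+\frac{(1-3\delta)_+}2(B^2-\sigma^2).$$

*Proof.* See Appendix C. ∎

### D. Arbitrary relaxations

**Theorem 3.** For every kernel with mean lag $m$,
$$\mathcal E(0)\ge\frac{\lambda\sigma^2}{4-2/m}.$$
Equality holds for Algorithm 1 with $\delta=1-1/m$.

*Proof.* See Appendix D. ∎

The last result allows weights that change with time. It includes (1) with any schedule $\delta_k\to1$.

**Theorem 4.** Let $\lambda,\sigma,s>0$. There are a scalar game with a linear cost, satisfying Assumptions 1–3, and a point $x^0$ with the following property. Suppose that each $\bar x^k$ in (2) is a convex combination of $x^0,\dots,x^k$ with deterministic weights. Then every deterministic convex combination $X$ of the iterates satisfies
$$\mathbb E[\operatorname{err}(X)]\ge\lambda\sigma^2/4-s.$$

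*Proof.* See Appendix E. ∎

The constant $1/4$ is optimal, by Theorem 2 with $\delta$ close to one.

## V. Comparison of relaxation rules

**The price of the projection.** If the projection in Algorithm 1 is never active, the noise term $\lambda\sigma^2/(2(1+\delta))$ improves to $(1-\delta)\lambda\sigma^2/2$; see Remark 2 in Appendix A. The ratio $1/(1-\delta^2)$ is unbounded as $\delta\to1$. At $\delta=2/(1+\sqrt5)$, it equals the golden ratio.

**Comparison at equal speed.** For a constant pseudogradient without noise or constraints, Algorithm 2 has the trajectory $x^k=x^0-k\bar\lambda\mathbb F$, where $\bar\lambda=\lambda/m$. It is therefore natural to compare kernels at equal $\bar\lambda$. By Theorem 3, every kernel satisfies
$$\mathcal E(\ell)\ge\frac{m^2}{2m-1}\cdot\frac{\bar\lambda\sigma^2}2\ge\frac{\bar\lambda\sigma^2}2.\tag{6}$$

Algorithm 1 needs $\delta\ge1/3$ to remove the dependence of $\Lambda$ on $B$. Its leading term is then $\bar\lambda\sigma^2/(2(1-\delta^2))$, which is at least $9/8$ times the last bound in (6).

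A second time scale removes this loss. For $0<s\le1/3$, take
$$(p_1,\delta_1)=(1-s^2,0),\qquad(p_2,\delta_2)=(s^2,1-s).$$
Then $m=1+s-s^2$, $\psi(0)=(3-s-s^2)/2>m$, and $\Gamma\ge\psi(\pi)\ge(1-s^2)/2$. Hence
$$\lambda\Lambda\le\frac1{1-s}\cdot\frac{\bar\lambda\sigma^2}2\qquad\text{for every }B.$$
Thus, in the small-step limit, two exponential averages come arbitrarily close to the best floor that any kernel can have at a given speed.

## VI. Conclusion

At a constant step size, the guarantee of [1, Th. 2] can be improved to $(1+\delta)B^2\lambda/2$ and no further. For Lipschitz games with small steps and $\delta>1/3$, the floor drops to $\lambda\sigma^2/(2(1+\delta))$ to leading order. No deterministic relaxation rule goes below $\lambda\sigma^2/4$.

Our formulas are worst cases over all dimensions. The exact floor in a fixed dimension remains open, as does its exact value at a fixed $\lambda\ell\in(0,\infty)$.

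## Appendix A. Preliminary results

Multiplying the costs by $\lambda$ changes the step size to one and multiplies $B,\sigma,\ell$ and the gap by $\lambda$. We therefore take $\lambda=1$ in all proofs, and write $\gamma$ for the Lipschitz constant.

### Time averages

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For sequences $y=(y^k)_{k\in\mathbb Z}$ and $y'$ of random vectors that are bounded in $L^2$, set
$$[y,y']=\lim_{K\to\mathcal U}\frac1K\sum_{k=1}^K\mathbb E\langle y^k,y'^k\rangle,\qquad\|y\|_*^2=[y,y].$$
The ultrafilter only ensures that all these limits exist. Our bounds do not depend on it, so they hold for ordinary upper and lower limits.

This form is positive semidefinite and invariant under the delay $(Zy)^k=y^{k-1}$. For a real summable sequence $f$, the adjoint of $f(Z)$ is $f(Z^{-1})$. By Herglotz's theorem, the positive definite sequence $[y,Z^jy]$ is the Fourier transform of a finite positive measure $\mu_y$ on the circle. Consequently,
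$$[y,f(Z)y]=\int\operatorname{Re}f\,d\mu_y,\qquad d\mu_{f(Z)y}=|f|^2d\mu_y.$$
For every kernel,
$$[y,(1-A(Z))y]=\tfrac12\sum_ja_j\|(1-Z^j)y\|_*^2\ge0.\tag{7}$$

Along a run of the algorithm, put
$$g^k=\mathbb F(x^k),\quad\epsilon^k=F^{\rm SA}(x^k,\xi^k)-g^k,\quad d^k=x^k-x^{k+1},\quad r^k=\bar x^k-x^{k+1},$$
with $\epsilon^k=0$ for $k<0$. With the notation $x_+=Z^{-1}x$, we have $d=-(1-Z)x_+$ and $r=-(1-A(Z))x_+$. The projection in (2) gives, pathwise,
$$\langle g^k+\epsilon^k-r^k,x^{k+1}-u\rangle\le0\qquad\text{for all }u\in\Omega.\tag{8}$$
Since $\epsilon$ is a martingale difference sequence,
$$\|\epsilon\|_*\le\sigma,\qquad\|g+\epsilon\|_*^2=\|g\|_*^2+\|\epsilon\|_*^2\le B^2,\qquad[\epsilon,Z^jd]=0\quad(j\ge1).\tag{9}$$
Finally, let $G=\lim_{K\to\mathcal U}\mathbb E[\operatorname{err}(X^K)]$.

### An inequality for the gap

**Lemma 1.** For every mixture,
$$0\le G\le[g+\epsilon,d]-\int\psi\,d\mu_d.$$

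*Proof.* For $u\in\Omega$, monotonicity and (8) give
$$\langle\mathbb F(u),x^k-u\rangle\le\langle g^k,x^k-u\rangle\le\langle g^k+\epsilon^k,d^k\rangle+\langle r^k,x^{k+1}\rangle-\langle\epsilon^k,x^k\rangle+\langle\epsilon^k-r^k,u\rangle.$$
Average over $1\le k\le K$, maximize over $u$, and take expectations. The third term has mean zero. The last term vanishes in the limit, because $\mathbb E\|\sum_{k=1}^K\epsilon^k\|\le\sigma\sqrt K$ and $\|\sum_{k=1}^Kr^k\|\le m\operatorname{diam}\Omega$. By (3), the second term gives
$$[r,x_+]=-\int(1-\operatorname{Re}A)\,d\mu_x=-\int\psi\,d\mu_d.\qquad∎$$

*Remark 2.* Suppose that the projection in Algorithm 1 is never active. Then $r=g+\epsilon$, $d=(1-\delta Z)r$ and $\int\psi\,d\mu_d=\frac{1+\delta}2\|r\|_*^2$. Also, $[r,Zr]=[g,Zr]=\|g\|_*^2+O(\gamma B^2)$. Lemma 1 then yields
$$G\le\tfrac{1-\delta}2\|\epsilon\|_*^2+\tfrac{1-3\delta}2\|g\|_*^2+O(\gamma B^2).$$

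### A factorization

**Lemma 2.** For a mixture and $\eta\ge0$, let $\phi_\eta(z)=1+\eta-\frac12(A(z)+A(1/z))$. There are $\Gamma_\eta>0$ and numbers
$$\delta_1<\rho_1<\delta_2<\dots<\delta_q<\rho_q\le1,$$
with $\rho_q=1$ exactly when $\eta=0$, such that
$$\phi_\eta(z)=\Gamma_\eta V_\eta(z)V_\eta(1/z),\qquad V_\eta(z)=\prod_{i=1}^q\frac{1-\rho_iz}{1-\delta_iz}.$$
Moreover, $\Gamma_\eta\to\Gamma_0=\Gamma$ as $\eta\downarrow0$.

*Proof.* We have $A(1/z)=\sum_ip_i(1-\delta_i)/(z-\delta_i)$. Thus $\phi_\eta$ tends to $-\infty$ just to the right of each $\delta_i$, and to $+\infty$ just to its left. Together with $\phi_\eta(1)=\eta$, this provides zeros $\rho_i$ in the stated positions.

The function $\phi_\eta(z)\prod_i(1-\delta_iz)(1-\delta_i/z)$ is a nonzero polynomial of degree at most $q$ in $z+1/z$. It has the $q$ distinct roots $\rho_i+1/\rho_i$, which proves the factorization. The constant is positive because $\phi_\eta(-1)>0$.

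For $0\le\rho\le1$, the mean of $\log|1-\rho z|$ on the circle is zero. Hence $\log\Gamma_\eta$ is the mean of $\log\phi_\eta$. The last claim follows from (3) and monotone convergence. ∎

In particular, $W(z)=V_0(z)/(1-z)$ is a summable power series with
$$W(0)=1,\qquad\psi=\Gamma|W|^2\ \text{ on the circle}.\tag{10}$$

### A polytope with a prescribed response

In the next lemma, $h_j$ is the intended displacement $j$ steps after a unit noise impulse. The number $\nu_j$ is the amount that the projection must remove to produce this displacement.

**Lemma 3.** Fix any kernel. Let $(h_j)_{j\ge0}$ be nonnegative and summable, with $h_0=\max_jh_j>0$. Define
$$\nu(z)=1-(1-A(z))h(z),\qquad c=\sum_jh_j\nu_j.$$
Suppose that $\nu_j\ge0$ and $(h_i-h_j)(\nu_i-\nu_j)\ge0$ for all $i,j$.

Then, for every $s>0$, there is a game with a linear cost on a polytope, with $\|\mathbb F\|\le s$ and additive noise of norm one, such that every initialization gives
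$$\liminf_{K\to\infty}\mathbb E[\operatorname{err}(X^K)]\ge c-s.$$

*Proof.* Let $P\subset\mathbb R^n$ be the convex hull of the vectors obtained from $(h_0,\dots,h_{n-1})$ by permutations and sign changes. Choose $T>0$ with $c/T\le s$. Let $\xi$ be uniform on the $2n$ signed coordinate vectors, and set
$$\Omega_{\rm g}=\{(w,t):0\le t\le T,\ w\in(t/T)P\},\qquad J_{\rm g}=ct/T-\langle\xi,w\rangle.$$
The feasible set is a pyramid whose apex is optimal, and $\operatorname{err}(w,t)=ct/T$. Thus $G=c\tau$, where
$$\tau=\lim_{K\to\mathcal U}\frac1K\sum_{k=1}^K\frac{\mathbb E[t^k]}T.$$
We show that the iterates stay near the base, in the sense that $\tau\ge1-o(1)$ as $n\to\infty$. All $o(1)$ terms below are uniform in the initialization and in $\mathcal U$.

*Step 1: a comparison trajectory.* Extend $(\xi^k)$ to an i.i.d. sequence indexed by $\mathbb Z$, and let $L=\lfloor n^{1/3}\rfloor$. Let $D_k$ be the event that $\xi^k,\dots,\xi^{k-L+1}$ lie on distinct axes. Its probability is at least $1-L^2/n$. Define
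$$\tilde w^k=\mathbf 1_{D_k}\sum_{j<L}h_j\xi^{k-j}\in P,\qquad\tilde\nu^k=\mathbf 1_{D_k}\sum_{j<L}\nu_j\xi^{k-j}.$$
Since $h$ and $\nu$ are summable, $\tilde w=h(Z)\xi+o(1)$ and $\tilde\nu=\nu(Z)\xi+o(1)$ in the seminorm $\|\cdot\|_*$. Therefore
$$\tilde\nu=\xi-(1-A(Z))\tilde w+o(1).\tag{11}$$

Put $y^k=w^{k+1}-\tilde w^k$. Its norm is at most $2\sum_jh_j$, independently of $n$.

The sequences $h$ and $\nu$ are nonnegative and similarly ordered. The rearrangement inequality thus gives $\langle\tilde\nu^k,w\rangle\le c$ at every vertex of $P$, and hence on all of $P$. Also, $[\tilde\nu,\tilde w]=c-o(1)$. It follows that
$$[\tilde\nu,y]\le c\tau-c+o(1).\tag{12}$$

*Step 2: comparison with the algorithm.* Use $u=(\tilde w^k,T)$ in (8) and average:
$$[(1-A(Z))w_+-\xi,y]+c(\tau-1)+[(1-A(Z))(t_+-T),t_+-T]\le0.$$
The last term is nonnegative by (7). Adding (12) and using (11), we obtain
$$[(1-A(Z))y,y]\le o(1).$$
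Fix $j$ with $a_j>0$. By (7), $\|(1-Z^j)y\|_*=o(1)$. Since $\xi^k$ is centered and independent of $y^{k-j}$,
$$[\xi,y]=[\xi,(1-Z^j)y]=o(1).$$

*Step 3: the height.* Every coordinate of $w^{k+1}$ has absolute value at most $h_0t^{k+1}/T$. Hence
$$h_0\tau\ge[\xi,w_+]=[\xi,\tilde w]+o(1)=h_0+o(1).$$
Taking $n$ large completes the proof. ∎

*Remark 3.* Multiplying the feasible set and the sampled pseudogradient of this game by $\sigma'$ multiplies its gap by $\sigma'^2$. For $0<\sigma'<\sigma$ and small $s$, Assumption 3 holds. Thus Lemma 3 implies $\mathcal E(0)\ge c\sigma^2$.

## Appendix B. Proof of Theorem 1

Lemma 1 and (9) give
$$0\le G\le B\|d\|_*-\psi(\pi)\|d\|_*^2\le\frac{B^2}{4\psi(\pi)}.\tag{13}$$
This proves the upper bound. It also shows that $\|d\|_*\le B/\psi(\pi)$.

For the lower bound, let $R=B/(4\psi(\pi))$ and $0<s<R$. On $\Omega_{\rm g}=[0,2R]$, take the noiseless convex cost with derivative
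$$\mathbb F(x)=B\min\{1,\,2x/s-1\}.$$
Consider the sequence $x^k=R(1+(-1)^k)$. Since $1-A(-1)=4\psi(\pi)$,
$$\bar x^k-x^{k+1}=4\psi(\pi)R(-1)^k=B(-1)^k=\mathbb F(x^k).$$
So this sequence is a run of the algorithm. Its averages tend to $R$, and
$$\operatorname{err}(R)\ge\mathbb F(s)(R-s)=B(R-s).$$
Let $s\downarrow0$. ∎

## Appendix C. Proof of Theorem 2

### Upper bounds

If $\gamma=0$, then $g$ is constant and the sums of $d^k$ telescope, so $[g,d]=0$. By Lemma 1, (9) and (10),
$$G\le[\epsilon,W(Z)d]-\Gamma\|W(Z)d\|_*^2\le\frac{\sigma^2}{4\Gamma}.$$

For $\gamma>1/8$, the upper bound in (5) follows from (13) with a large enough $C$. Assume now that $0<\gamma\le1/8$. Constants in $O(\cdot)$ depend only on the kernel.

*Step 1: the slow part of the motion.* Set
$$\eta=\gamma^{2/3},\qquad\Pi(z)=\frac\eta{1-(1-\eta)z},\qquad\Delta=\gamma^{1/3}\|d\|_*(\sigma+\|d\|_*).$$
On the circle, direct calculation gives $|\Pi|\le1$ and
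$$2\operatorname{Re}\Pi=\eta+(2-\eta)|\Pi|^2,\qquad|1-\Pi|^2=(1-\eta)(1-|\Pi|^2),\qquad|1-z||\Pi|\le2\eta.\tag{14}$$
Define the backward and forward averages
$$v=\Pi(Z)d,\qquad v'=Z^{-1}\Pi(Z^{-1})d.$$
The vector $v^k$ is a nonnegative combination of the vectors $x^{k+1-j}-x^{k+1}$, $j\ge1$. Likewise, $v'^k$ is a nonnegative combination of the vectors $x^{k+1}-x^{k+1+j}$. Since (8) holds pathwise,
$$[g+\epsilon-r,v]\ge0\ge[g+\epsilon-r,v'].\tag{15}$$

Let $f(Z)d$ be either $v$ or $v'$. The coefficients of $f$ are nonnegative and sum to one, with $\sum_j|j|f_j\le1/\eta$ and $\sum_jf_j^2\le\eta$. We estimate the three terms in (15).

- Lipschitz continuity gives $\|g-Z^jg\|_*\le|j|\gamma\|d\|_*$. Hence $|[g,f(Z)d]-[g,d]|\le(\gamma/\eta)\|d\|_*^2$.
- Orthogonality of the $\epsilon^k$ gives $|[\epsilon,f(Z)d]|\le\|f(Z^{-1})\epsilon\|_*\|d\|_*\le\sigma\sqrt\eta\,\|d\|_*$.
- We have $r=H(Z)d$, where $H(z)=\sum_ip_i/(1-\delta_iz)=m+O(|1-z|)$. By (14),
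$$[r,f(Z)d]=m\int\operatorname{Re}\Pi\,d\mu_d+O(\eta\|d\|_*^2)=m\|v\|_*^2+O(\eta\|d\|_*^2).$$

The two inequalities in (15) now yield
$$[g,d]\le m\|v\|_*^2+O(\Delta),\qquad m\|v\|_*^2\le\|g\|_*\|v\|_*+O(\Delta).\tag{16}$$
By Young's inequality, the second implies
$$\|v\|_*^2\le\|g\|_*^2/m^2+O(\Delta).\tag{17}$$
Moreover, (14) gives $\int\psi|\Pi|^2d\mu_d=\psi(0)\|v\|_*^2+O(\Delta)$. Substituting in Lemma 1,
$$0\le G\le[\epsilon,d]-\int\psi(1-|\Pi|^2)\,d\mu_d+(m-\psi(0))\|v\|_*^2+O(\Delta).\tag{18}$$

*Step 2: the noise.* The power series $U=W(1-\Pi)/(1-\eta)$ is summable and has constant term one. By (9), (10) and (14), the first two terms on the right of (18) equal
$$[\epsilon,U(Z)d]-(1-\eta)\Gamma\|U(Z)d\|_*^2\le\frac{\|\epsilon\|_*^2}{4(1-\eta)\Gamma}.$$
Together with (17), this gives
$$G\le\frac{\|\epsilon\|_*^2}{4\Gamma}+\frac{(m-\psi(0))_+}{m^2}\|g\|_*^2+O(\Delta+\eta\sigma^2).\tag{19}$$
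The first coefficient is at least the second, because
$$\frac1{4\Gamma}\ge\frac1{4\psi(0)}\ge\frac{m-\psi(0)}{m^2}.$$
By (9), the two main terms of (19) therefore sum to at most $\Lambda$. Since $\|d\|_*=O(B)$, the upper bound in (5) follows.

*Step 3: the case $\psi(0)>m$.* Let $c_0=\min\{\psi(\pi),\psi(0)-m\}>0$. Then (18) implies
$$c_0\|d\|_*^2\le\sigma\|d\|_*+O(\Delta).$$
For small enough $\gamma$, this gives $\|d\|_*=O(\sigma)$. The remainder in (19) is then $O(\gamma^{1/3}\sigma^2)$, which proves part 3.

### Lower bounds

*Step 4: the extremal noise response.* Fix any $\eta>0$. With the notation of Lemma 2, set
$$h(z)=\frac1{2\Gamma_\eta V_\eta(z)}.$$
Partial fractions give
$$\frac1{V_\eta(z)}=b_0+\sum_{i=1}^q\frac{b_i}{1-\rho_iz},\qquad b_0=\prod_l\frac{\delta_l}{\rho_l},\qquad b_i=\frac{\prod_l(1-\delta_l/\rho_i)}{\prod_{l\ne i}(1-\rho_l/\rho_i)}.$$
By interlacing, the numerator and denominator of $b_i$ each have $q-i$ negative factors. Hence all $b_i$ are nonnegative. With $\rho_0=0$,
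$$h_j=\frac1{2\Gamma_\eta}\sum_{i=0}^qb_i\rho_i^j.$$

The Laurent series of $2\phi_\eta(z)h(z)=V_\eta(1/z)$ on the circle has constant term one and no positive powers. Comparing coefficients for $j\ge0$ gives two expressions for $\nu_j$:
$$\nu_j=\mathbf 1_{j=0}-h_j+\sum_{l=1}^ja_lh_{j-l}=(1+2\eta)h_j-\sum_{l\ge1}a_lh_{j+l}.\tag{20}$$
The second shows that
$$\nu_j=\frac1{2\Gamma_\eta}\sum_{i=0}^qb_i\big(1+2\eta-A(\rho_i)\big)\rho_i^j.$$
Thus $h$ and $\nu$ are nonnegative, nonincreasing and summable, and Lemma 3 applies.

Multiply both expressions in (20) by $h_j$, sum over $j$, and add the results. The convolution terms cancel, leaving
$$2c=h_0+2\eta\sum_jh_j^2\ge\frac1{2\Gamma_\eta}.$$
By Remark 3, letting $\eta\downarrow0$ gives $\mathcal E(0)\ge\sigma^2/(4\Gamma)$. This completes part 1.

*Step 5: a slow rotation.* Suppose that $m>\psi(0)$, and let $M>0$. For small $\theta>0$, put
$$\omega=\frac{\sum_ja_j\sin j\theta}{\cos\theta}=m\theta+O(\theta^3).$$
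This choice makes the following number real:
$$\kappa=A(e^{-\mathrm i\theta})-1+\mathrm i\omega e^{-\mathrm i\theta}=(m-\psi(0))\theta^2+O(\theta^4)>0.$$
Let $R=M/(\sqrt2\,\omega)$ and $T>0$. Give each player the truncated cone
$$\{(w,t)\in\mathbb C\times[0,T]:|w|\le Rt/T\},$$
where $\mathbb C=\mathbb R^2$, and use the noiseless costs
$$J_{\rm g}=-J_{\rm d}=-\omega\langle w_{\rm g},w_{\rm d}\rangle+\kappa R^2(t_{\rm g}-t_{\rm d})/T.$$
The pseudogradient is monotone and $\omega$-Lipschitz, and $\|\mathbb F\|^2\le M^2+2\kappa^2R^4/T^2$ on $\Omega$.

Consider the sequence
$$w_{\rm g}^k=Re^{\mathrm ik\theta},\qquad w_{\rm d}^k=\mathrm iw_{\rm g}^k,\qquad t_{\rm g}^k=t_{\rm d}^k=T.$$
Along it, each player's pseudogradient is $(-\mathrm i\omega w^k,\kappa R^2/T)$. That player's component of $\bar x^k-\mathbb F(x^k)-x^{k+1}$ is therefore $(\kappa w^{k+1},-\kappa R^2/T)$. This vector is normal to the feasible set at $(w^{k+1},T)$, since every feasible $(w,t)$ satisfies
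$$\kappa\langle w^{k+1},w-w^{k+1}\rangle\le\kappa R^2(t/T-1).$$
The sequence is thus a run of the algorithm. Testing the gap at $u=0$ gives
$$\operatorname{err}(X^K)\ge2\kappa R^2=\frac{\kappa M^2}{\omega^2}\longrightarrow\frac{m-\psi(0)}{m^2}M^2\qquad(\theta\downarrow0).$$
For small $\theta$, we also have $\omega\le\gamma$.

*Step 6: combination.* Let the players play the games of Steps 4 and 5 on separate coordinates. Omit either game if its term in $\Lambda$ is zero. The iterations decouple, and both the gaps and the second moments add.

Choose the noise level $\sigma'$ just below $\sigma$, and $M^2$ just below $B^2-\sigma^2$. For large heights $T$, Assumption 3 holds. Letting these parameters approach their limits, with $\eta,\theta\downarrow0$, proves $\mathcal E(\gamma)\ge\Lambda$. ∎

## Appendix D. Proof of Theorem 3

Let $b=1/(2-1/m)\le1$. For $\eta>0$, set
$$h(z)=\frac b{1+\eta-A(z)},\qquad\text{so that}\qquad\nu(z)=1-b+\eta h(z).$$
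Let $(S_i)$ be the strictly increasing random walk with $S_0=0$ and step distribution $(a_j)$. It visits each integer at most once, so
$$0\le h_j=\frac b{1+\eta}\sum_{i\ge0}(1+\eta)^{-i}\,\mathbb P(S_i=j)\le\frac b{1+\eta}=h_0.$$
Also, $\sum_jh_j=b/\eta$. The sequences $h$ and $\nu$ are similarly ordered, so Lemma 3 applies with
$$c=\frac{b(1-b)}{1+\eta}+\eta\sum_jh_j^2.$$

For each fixed $t$, we have $(1+\eta-A(e^{\mathrm i\eta t}))/\eta\to1-\mathrm imt$ as $\eta\downarrow0$. Parseval's identity, the substitution $\theta=\eta t$, and Fatou's lemma give
$$\liminf_{\eta\downarrow0}\ \eta\sum_jh_j^2\ge\frac{b^2}{2\pi}\int_{\mathbb R}\frac{dt}{1+m^2t^2}=\frac{b^2}{2m}.$$
Therefore
$$\liminf_{\eta\downarrow0}c\ge b-b^2\Big(1-\frac1{2m}\Big)=\frac1{4-2/m}.$$
Remark 3 gives the lower bound. Equality for Algorithm 1 follows from (4) and part 1 of Theorem 2. ∎

## Appendix E. Proof of Theorem 4

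Choose $0<\sigma'<\sigma$ and $\mu>0$ with $\mu^2+\sigma'^2\le B^2$. Put $R=\sigma'^2/(4\mu)$ and $p=R/(R+\mu)$. Let $\xi=-2\mu$ with probability $p$, and $\xi=2R$ otherwise. Then $\xi$ has mean zero and variance $\sigma'^2$. For $T\ge R$, take
$$\Omega_{\rm g}=[0,T],\qquad J_{\rm g}=(\mu+\xi)x,\qquad x^0=R.$$
In this game, $\operatorname{err}(x)=\mu x$.

We first show that the upper endpoint has little effect. Since $\mu>0$, there is $\alpha>0$ with $\beta=\mathbb E[e^{-\alpha(\mu+\xi)}]<1$. By (2),
$$\mathbb E[e^{\alpha x^{k+1}}]\le1+\beta\,\mathbb E[e^{\alpha\bar x^k}].$$
Jensen's inequality and induction bound $\mathbb E[e^{\alpha x^k}]$ and $\mathbb E[e^{\alpha\bar x^k}]$ by $\max\{e^{\alpha R},1/(1-\beta)\}$. Hence $\mathbb E(\bar x^k+\mu-T)_+\le s_T$, where $s_T\to0$ as $T\to\infty$, uniformly in $k$ and in the weights.

Keeping only the outcome $\xi^k=-2\mu$, we get
$$\mathbb E[x^{k+1}]\ge p\big(\mathbb E[\bar x^k]+\mu\big)-s_T.$$
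Since $p(R+\mu)=R$, induction gives $\mathbb E[x^k]\ge R-s_T/(1-p)$ for all $k$. Every deterministic convex combination $X$ of the iterates therefore satisfies
$$\mathbb E[\operatorname{err}(X)]\ge\frac{\sigma'^2}4-\frac{\mu s_T}{1-p}.$$
Take $\sigma'$ close to $\sigma$, and then $T$ large. ∎
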